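# Certifying Irreducibility of Compact Group Representations Takes $d^{1/5+o(1)}$ Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many matrix–vector products are needed to decide whether a $d$-dimensional unitary representation of a compact group is irreducible. In our model, an algorithm applies Haar-random group elements and their inverses to adaptively chosen vectors, in exact arithmetic, and has no other access to the group. The certificate of Montealegre-Mora, Rosset, Bancal and Gross can be run with $O(d\log d)$ such products. We prove that every bounded-error algorithm needs $\Omega((d/\log^2d)^{1/5})$ of them. The exponent is optimal: for every $\epsilon>0$, we give an algorithm that works for all compact groups and uses $O(d^{1/5+\epsilon})$ products. If exact sample matrices can be produced in time $O(n^2)$, it certifies a $d$-dimensional invariant subspace of $\mathbb C^n$ in time $O(n^2d^{1/5+\epsilon})$.

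## I. Introduction

Symmetry reduction of a numerical problem starts from a decomposition of a group representation into irreducible parts. Rigorous methods go back to Dixon [2] and to Babai and Friedl [3], while software such as RepLAB [4] uses faster heuristics. Montealegre-Mora, Rosset, Bancal and Gross [1] showed how to certify the output of such a heuristic. For a subspace of dimension $d$ in $\mathbb C^n$, their procedure takes time $O(n^3\log n+Dd^2\log d)$, where $D$ is the cost of a group multiplication.

Their irreducibility test estimates the mean squared character along random walks. The walks are generated by $O(\log d)$ Haar samples, whose action on the subspace is determined by $O(d\log d)$ matrix–vector products. Here we ask how much of this information is necessary.

**Result 1.** *Let $\rho$ be a $d$-dimensional unitary representation of a compact group. Assume that:*

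1. *The only access to $\rho$ is through queries $x\mapsto\rho(g_i)^{\pm1}x$, where $g_1,g_2,\dots$ are hidden, independent Haar samples. Queries may be adaptive and samples may be reused.*
2. *Answers and arithmetic are exact.*

*Then the following hold.*

1. *[Lower bound] Any algorithm that decides irreducibility of every such $\rho$ with error probability at most $1/3$ makes $\Omega((d/\log^2d)^{1/5})$ queries.*
2. *[Upper bound] For all $\epsilon>0$ and $p\le1/3$, there is an algorithm whose false positive and false negative rates are at most $p$ and which makes $O_\epsilon(d^{1/5+\epsilon}\log\frac1p)$ queries.*
3. *[Runtime] Suppose that $\rho$ is the restriction of a representation on $\mathbb C^n$ to the range of a given invariant projection, and that a sample matrix can be produced in time $O(n^2)$. Then this algorithm runs in time $O_\epsilon(n^2d^{1/5+\epsilon}\log\frac1p)$.*

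The exponent comes from two effects. With about $M$ queries, one can filter a vector onto the spectral edge of a random operator, which has effective dimension about $d/M^3$. With about $M$ further queries, one can average a rank-one matrix over $M^2$ group elements. This average becomes accurate on the filtered space when $M^2>d/M^3$. The lower bound shows that no adaptive strategy does substantially better.

The lower bound counts queries. It does not bound the runtime of methods that read matrix entries or multiply inside the group. The upper bound concerns what Ref. [1] calls the ideal case. We do not analyse noise, and we have not optimized the dependence on $\epsilon$.

We know of no earlier sublinear algorithm or polynomial lower bound for this problem. Matrix–vector lower bounds for other problems appear in Refs. [5–7], and like Refs. [5,7] we use that the unexplored part of a random matrix remains random. The work closest to our lower bound is Austin's theory of annealed almost periodic entropy [8]. Extending Killip and Nenciu [9], he finds the law of the Gram matrix of a fixed set of words in Haar unitaries, and relates its rate function to determinants on the free group. Our Prop. 3 and the function $\phi$ are adaptive versions of his formulas. What we add is convexity on a ball of polynomial radius, and its use to control a hidden block structure.

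Sec. II fixes notation and lists the results we quote. Sec. III proves the lower bound, Sec. IV presents the certificate, and Sec. V counts its operations. Three technical proofs are in App. A.

## II. Mathematical setting

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The orthogonal projection onto $E$ is $\pi_E$. Blocks of an operator are $H_{EF}=\pi_EH\pi_F$ and $H_E=H_{EE}$, and inverses of blocks are extended by zero. On $\mathbb C^d$ we put $\tau=\operatorname{tr}/d$. A *Gaussian vector* in $\mathbb C^N$ has the complex normal law $\mathcal N(0,I/N)$.

We use the following results, in which $C$ is an absolute constant.

* **(F1)** [10] If a function $f$ on a free group is supported on words of length at most $K$, then convolution by $f$ has norm at most $(K+1)^{3/2}\|f\|_{\ell^2}$.
* **(F2)** [11, Eq. (1.2)] A centered Gaussian Hermitian matrix of size $K\ge2$ satisfies $\mathbb E\|X\|\le C\|\mathbb EX^2\|^{1/2}\sqrt{\log K}$.
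* **(F3)** [12] If $Z$ has an even, log-concave density with respect to a centered Gaussian law $\gamma$, then $\mathbb Eg(Z)\le\int g\,d\gamma$ for every convex $g$.
* **(F4)** [13] The first $f\le N/4$ coordinates of a uniform unit vector in $\mathbb C^N$ are within total variation distance $Cf/N$ of $\mathcal N(0,I/N)$.
* **(F5)** [14, Cor. 7.4] Let $Z_1,\dots,Z_r$ be i.i.d. centered matrices of size at most $d$, with $r\le d$. For even $q\ge\max\{4,\log d\}$,
$$\Big\|r^{-1/2}\sum Z_i\Big\|_{L^q}\le Cq\Big(\|\mathbb EZ_1Z_1^\dagger\|^{1/2}+\|\mathbb EZ_1^\dagger Z_1\|^{1/2}+r^{-1/2}\|Z_1\|_{L^q}\Big).$$
* **(F6)** [11, Thm. 2.7], [15, moment universality] Let $A=\sum Z_i$ be a sum of independent centered Hermitian matrices, and let $A_{\rm free}$ be the semicircular model with the same covariance. For even $q$,
$$(\mathbb E\tau A^q)^{1/q}\le\|A_{\rm free}\|+Cq^{3/4}\big(\|\mathbb EA^2\|\,\|\operatorname{Cov}A\|\big)^{1/4}+Cq^2\Big(\sum\mathbb E\tau Z_i^q\Big)^{1/q}.$$
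* **(F7)** [16] A nonzero polynomial $p$ of degree at most $m$ in Gaussian variables satisfies $\Pr[|p|\le\theta\,\mathbb E|p|]\le Cm\theta^{1/m}$.

## III. The lower bound

Let $\rho_0$ be the defining representation of $U(d)$. Let $\rho_1$ be the block-diagonal representation of $U(\lfloor d/2\rfloor)\times U(\lceil d/2\rceil)$, conjugated by a hidden Haar-random unitary.

**Theorem 1.** *There is $c>0$ such that, for all large $d$, an algorithm making $M\le c(d/\log^2d)^{1/5}$ queries accepts $\rho_0$ and $\rho_1$ with probabilities that differ by at most $1/10$.*

We first show that the algorithm only sees a Gram matrix. For $\rho_1$, this is the average of two Gram matrices, one for each block. We then show that their difference stays too small to affect the answers. Throughout this section, $K=2M$.

### A. Reduction to Gram matrices

After relabelling, only the first $M$ samples $U_1,\dots,U_M$ are used. Let $\mathbb F$ be the free group on $a_1,\dots,a_M$, and call the $a_i^{\pm1}$ *letters*. The group acts by left translation on $\mathcal H=\ell^2(\mathbb F\times\{1,\dots,M\})$. Let $\delta_j$ be the basis vector at $(1,j)$, and let $V_0$ be the span of the $\delta_j$. For a letter $a$, let $\mathcal H^a$ be the closed span of the $w\delta_j$ whose reduced word $w$ begins with $a$. Note that $a\mathcal H^{a^{-1}}=(\mathcal H^a)^\perp$.

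A *Krylov sequence* $V_0\subset\dots\subset V_M$ is built by adjoining vectors $y_t=\ell_tx_t$. Given $V=V_{t-1}$, put
$$V^a=\operatorname{span}\{y_s:s<t,\ \ell_s=a\},\qquad R^a=V^a\oplus aV^{a^{-1}},\qquad O^a=\mathcal H^a\ominus V^a.$$
Then $R^a=aR^{a^{-1}}\subset V$, so the action of $a$ is already known on $R^{a^{-1}}$. Step $t$ picks a letter $\ell_t=a$ and a unit vector $x_t\in V\ominus R^{a^{-1}}$.

Inductively, $V^b\subset\mathcal H^b$ for all letters $b$. Indeed, $x_t$ is orthogonal to $\mathcal H^{a^{-1}}$ and to $a^{-1}V^a$, so $y_t\in O^a$. Thus the $\delta_j$ and $y_t$ are orthonormal, and $\dim V_M=K$. At every stage,
$$\mathcal H=V\oplus\bigoplus_bO^b=O^a\oplus R^a\oplus aO^{a^{-1}}.\tag{1}$$

For $b\ne a^{-1}$ we have $bO^a\subset O^b$, because $b^{-1}V^b\subset V\perp O^a$. Iterating along $w^{-1}$ gives the first of the following statements, and applying that statement to $a^{-1}w$ gives the second:
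$$wV\perp O^a\ \text{ if $w$ does not begin with $a$},\qquad wV\perp aO^{a^{-1}}\ \text{ if it does}.\tag{2}$$

Draw independent Gaussian vectors $v_1,\dots,v_M\in\mathbb C^d$, and define a linear map by $\operatorname{ev}(w\delta_j)=w(U)v_j$. The *Gram matrix* $\Gamma$ on $V_M$ is given by $\langle x,\Gamma x'\rangle=\langle\operatorname{ev}x,\operatorname{ev}x'\rangle$. A *Gram strategy* chooses $(\ell_t,x_t)$ as a function of $\Gamma_{V_{t-1}}$, and its output as a function of $\Gamma$.

**Proposition 1.** *It suffices to prove Thm. 1 for Gram strategies, with $\rho_1$ left unconjugated.*

*Proof.* We simulate the algorithm on $\Omega U_i\Omega^\dagger$, revealing the Haar unitary $\Omega$ only as needed. Conjugation does not change the law of the samples of $\rho_0$. The simulator stores each past query and answer together with an $x\in V_t$ such that this vector equals $\Omega\operatorname{ev}x$.

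If a query has a component orthogonal to the stored vectors, the preimage of its direction is uniform in the orthogonal complement of the stored preimages. We obtain it by projecting and normalizing an unused $v_j$. If an answer has a new component, we give it a uniformly random new direction. Both operations need only inner products, which $\Gamma$ supplies.

A query $(a,x)$ is answered by one Krylov step, applied to the normalized component of $x$ orthogonal to $R^{a^{-1}}$. If that component vanishes, we take an arbitrary step. Finally, we fix the simulator's internal randomness. ∎

### B. The space of Gram matrices

Fix a Krylov sequence with $V=V_M$. Let $\mathcal L$ be the space of Hermitian operators $H$ on $V$ such that $H_{R^a}=aH_{R^{a^{-1}}}a^{-1}$ for all letters $a$. It contains $\Gamma$. Free coordinates on $\mathcal L$ are given by $H_{V_0}$ and the vectors
$$z_t=\pi_{F_t}Hy_t,\qquad F_t=V_{t-1}\ominus R^{\ell_t}_{t-1},$$
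because the constraints determine the rest of column $t$ from $H_{V_{t-1}}$.

For operators $T$ on $\mathcal H$ that commute with $\mathbb F$, define the trace $\omega(T)=\sum_j\langle\delta_j,T\delta_j\rangle$ and the norm $\|T\|_2=\omega(T^\dagger T)^{1/2}$. For an operator $\Theta$ on $V$, put $\Theta^\natural=\sum_ww\Theta w^{-1}$. Then
$$\omega(\Theta^\natural T)=\operatorname{tr}(\Theta T).\tag{3}$$
Let $\mathcal S$ be the real space of all $\Theta^\natural$ with $\Theta$ Hermitian. It contains $I=\pi_{V_0}^\natural$. Finally, let $W(H)$ be $H$ with all diagonal blocks $H_{V^a}$ replaced by zero.

**Proposition 2.** *The map $T\mapsto T_V$ is a bijection from $\mathcal S$ to $\mathcal L$. Use it to transfer $\|\cdot\|_2$ to $\mathcal L$. Then:*

*(a) $\|T\|\le(K+1)^{3/2}\|T\|_2$ for $T\in\mathcal S$.*

*(b) $\|H\|\le K\|W(H)\|$ for $H\in\mathcal L+i\mathcal L$.*

*(c) $\|W(H)\|\le\sqrt K\|H\|_2$ for $H\in\mathcal L$. If $H$ is a standard Gaussian element of $\mathcal L$, then $\mathbb E\|W(H)\|\le C\sqrt{K\log K}$.*

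*Proof.* Injectivity follows from (3). For surjectivity, let $a=\ell_t$, $e\in F_t$ and $T=(ey_t^\dagger+y_te^\dagger)^\natural$. At stage $t-1$ we have $y_t\in O^a$ and $e\in aO^{a^{-1}}$, so (2) gives $T_{V_{t-1}}=0$. Moreover,
$$\langle e,Ty_t\rangle=\sum_w\langle we,e\rangle\langle y_t,wy_t\rangle+\sum_w\langle we,y_t\rangle\langle e,wy_t\rangle.$$
Apply (2) again, using $y_t\in aV_{t-1}$. A term of the first sum vanishes unless $wa$ begins with $a$ and $w$ does not, which forces $w=1$. A term of the second vanishes unless $w$ begins with $a$ and $wa$ does not, which is impossible. Hence $\langle e,Ty_t\rangle=\|e\|^2$. Since also $(\Theta^\natural)_{V_0}=\Theta$ for $\Theta$ on $V_0$, the coordinates can be prescribed one after another.

(a) The operator $T$ is an $M\times M$ array of convolutions supported on words of length at most $K$. Apply (F1) to each entry and sum the squares.

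(b) The block $H_{V_t^a}$ is unitarily equivalent to a compression of $H_{V_{t-1}}$. Hence $\|H_{V_t}\|\le\|W(H)\|+\|H_{V_{t-1}}\|$, and $\|H_{V_0}\|\le\|W(H)\|$.

(c) Let $a=\ell_t$ and $u\in V\ominus V^a$. By (3),
$$\|(y_tu^\dagger)^\natural\|_2^2=\sum_w\langle y_t,wy_t\rangle\langle wu,u\rangle.$$
If $w\ne1$ and $\langle y_t,wy_t\rangle\ne0$, then (2) shows that both $w$ and $w^{-1}$ begin with $a$. In that case $wu\in\mathcal H^a\perp u$. So the sum equals $\|u\|^2$, and (3) gives $|\langle u,Hy_t\rangle|\le\|u\|\|H\|_2$.

Also $\|H\delta_j\|\le\|H\|_2$. Thus each of the $K$ columns of $W(H)$ has norm at most $\|H\|_2$. This proves the first bound. For Gaussian $H$ it gives $\mathbb EW(H)^2\le2K$, and (F2) applies. ∎

### C. The law of the Gram matrix

At step $t$, abbreviate $a=\ell_t$, $x=x_t$, $F=F_t$, $R=R^a_{t-1}$ and $D=a^{-1}R$. Define
$$m_t(\Gamma)=\Gamma_{FR}\Gamma_R^{-1}a\Gamma_{Dx},\qquad S_t(\Gamma)=(\Gamma_{xx}-\Gamma_{xD}\Gamma_D^{-1}\Gamma_{Dx})(\Gamma_F-\Gamma_{FR}\Gamma_R^{-1}\Gamma_{RF}),$$
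where the first factor of $S_t$ is a scalar. With $R_i=R_M^{a_i}$, put
$$\phi(\Gamma)=\operatorname{tr}\Gamma_{V_0}-M-\log\det\Gamma+\sum_i\log\det\Gamma_{R_i}.$$

**Proposition 3.** *Let the $U_i$ be Haar in $U(N)$ with $N\ge8K$, and let the $v_j$ be Gaussian vectors in $\mathbb C^N$. Let the Krylov sequence be chosen adaptively, possibly using independent randomness. Given the past,*
$$z_t=m_t(\Gamma)+S_t(\Gamma)^{1/2}\xi_t,\tag{4}$$
*where $\xi_t$ consists of $\dim F$ coordinates of a uniform unit vector in $\mathbb C^{N-\dim R}$. Up to a factor depending only on the Krylov sequence, the product of the conditional densities of all coordinates is*
$$p(\Gamma)=e^{-N\phi(\Gamma)}(\det\Gamma)^{-K}\prod_i(\det\Gamma_{R_i})^{\dim R_i}.\tag{5}$$
*Moreover, $\mathbb E\phi(\Gamma)=O(K^2/N)$.*

*Proof.* Given the past, $a(U)$ is known on $\operatorname{ev}D$, and it is a Haar-random isometry from $(\operatorname{ev}D)^\perp$ to $(\operatorname{ev}R)^\perp$. Splitting $\operatorname{ev}x$ accordingly gives (4).

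Let $\Delta=\det\Gamma_{V_t}/\det\Gamma_{V_{t-1}}$ and $\Delta'=\det\Gamma_{R^a_t}/\det\Gamma_R$. Schur complements give
$$1-\|\xi_t\|^2=\Delta/\Delta',\qquad\det S_t=(\Delta')^{\dim F}\det\Gamma_{V_{t-1}}/\det\Gamma_R.$$
The density of $\xi_t$ is proportional to $(1-\|\xi_t\|^2)^{N-\dim V_t}$. Writing $[E]=(\det\Gamma_E)^{N-\dim E}$, the density of $z_t$ is therefore proportional to $[V_t][R]/([V_{t-1}][R_t^a])$. The block $\Gamma_{V_0}$ has the Wishart density, proportional to $[V_0]e^{-N\operatorname{tr}\Gamma_{V_0}}$. The product telescopes to (5).

Similarly,
$$\phi(\Gamma)=\big(\operatorname{tr}\Gamma_{V_0}-M-\log\det\Gamma_{V_0}\big)-\sum_t\log(1-\|\xi_t\|^2).\tag{6}$$
The bracket has mean $O(K^2/N)$ by the Bartlett decomposition. Each $\|\xi_t\|^2$ is conditionally beta distributed and contributes $O(K/N)$. ∎

Put $\varrho=\frac1{20}(K+1)^{-3/2}$ and $\mathcal B=\{\Gamma\in\mathcal L:\|\Gamma-I\|_2\le\varrho\}$. The next proof uses a version, on the Cayley tree, of the formula for the inverse covariance of a decomposable Gaussian graphical model [17].

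**Proposition 4.** *We have $\phi(I)=0$ and $\nabla\phi(I)=0$. On $\mathcal B$, the Hessian of $\phi$ with respect to $\|\cdot\|_2$ is at least $4/5$.*

*Proof.* Take $X\in\mathcal S$ with $\|X-I\|_2\le2\varrho$, so that $\|X-I\|\le1/10$. We compute the gradient at $\Gamma=(X^{-1})_V$.

For a closed subspace $E$, the operator $Q_E=X_E^{-1}X$ is the orthogonal projection onto $E$ for the inner product $\langle\cdot,X\cdot\rangle$. The Schur complement formula reads
$$((X^{-1})_{E^\perp})^{-1}=X(I-Q_E).$$
By (2), $X$ has no matrix elements between $O^a$ and $aO^{a^{-1}}$. The latter space contains $O^b$ for all $b\neq a$. So $Q$ is additive over these spaces in both decompositions (1). Also, $E_a=Q_{O^a}-\pi_{\mathcal H^a}$ vanishes on $(R^a)^\perp$ and thus has finite rank. We obtain
$$\Gamma^{-1}=X\Big(\pi_{V_0}-\sum_aE_a\Big),\qquad\Gamma_{R^a}^{-1}=-X(E_a+aE_{a^{-1}}a^{-1}).$$
For $T\in\mathcal S$, the operator $TX$ commutes with $\mathbb F$. All terms containing an $E_a$ therefore cancel in
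$$\operatorname{tr}T\Big(\Gamma^{-1}-\sum_i\Gamma_{R_i}^{-1}\Big)=\omega(TX).$$
This says that $\nabla\phi(\Gamma)=I-X$.

By (3), $\Gamma$ corresponds to $J(X)=\Pi X^{-1}$, where $\Pi$ is the orthogonal projection onto $\mathcal S$. The derivative $-J'(X):T\mapsto\Pi(X^{-1}TX^{-1})$ is symmetric, and it differs from the identity by at most $(10/9)^2-1<1/4$. So for each $\Gamma\in\mathcal B$, the map $X\mapsto X+J(X)-\Gamma$ is a contraction of the ball $\|X-I\|_2\le2\varrho$ into its interior. Its fixed point solves $J(X)=\Gamma$. The Hessian at $\Gamma$ is $(-J'(X))^{-1}\ge4/5$. ∎

### D. The hidden blocks

Let $d=2N$. For $\rho_1$, write $v_j=(v_j^+\oplus v_j^-)/\sqrt2$. The two blocks have Gram matrices $\Gamma^\pm=\Gamma\pm Z$, which follow (4) with conditionally independent $\xi_t^\pm$. The strategy sees $\Gamma$ but not $Z$.

Put $\eta=C_1\sqrt{K\log K/N}$ for a large constant $C_1$. Call the state at time $t$ *good* if, on $V_t$,
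$$K\|W(\Gamma-I)\|\le1/20,\qquad\|W(Z)\|\le\eta.$$

**Proposition 5.** *If $c$ is small enough, then with probability at least $49/50$ all states are good.*

*Proof.* Earlier matrices $W$ are compressions of the final one, so it suffices to treat $t=M$.

Fix the realized Krylov sequence. Moving $(\Gamma^+_{V_0},\xi^+_1,\dots,\xi^+_M)$ linearly to $(I,0,\dots,0)$ joins $\Gamma^+$ to $I$, and by (6) this does not increase $\phi$. By Prop. 4, $\phi\ge\frac25\varrho^2$ on the boundary of $\mathcal B$. Hence $\phi(\Gamma^+)<\frac25\varrho^2$ implies $\Gamma^+\in\mathcal B$, and likewise for $\Gamma^-$. By Markov's inequality, both lie in $\mathcal B$ except with probability $O(K^5/N)$. Then $\Gamma\in\mathcal B$ too, and Prop. 2(c) gives the first condition.

Now condition on the coordinates of $\Gamma$ and on the event $\Gamma^\pm\in\mathcal B$. This fixes the Krylov sequence. The density of $Z$ is proportional to $p(\Gamma+Z)p(\Gamma-Z)$ on a symmetric convex set. We bound the Hessian of $-\log p$ in a direction $H$, factor by factor in (5):

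* The first factor contributes at least $\frac45N\|H\|_2^2$.
* The second contributes at least $-2K\|H\|_F^2\ge-2K^2(K+1)^3\|H\|_2^2$, by Prop. 2(a).
* The third contributes a nonnegative amount.

So the negative logarithm of the density of $Z$ has Hessian at least $N$. Thus $Z$ has an even, log-concave density with respect to the centered Gaussian law of covariance $I/N$ on $\mathcal L$. By (F3) and Prop. 2(c), the conditional mean of $\|W(Z)\|$ is $O(\sqrt{K\log K/N})$. Apply Markov's inequality once more. ∎

**Proposition 6.** *Suppose the state at time $t-1$ is good. Let $\bar m$ and $\bar S$ be the averages of $m_t$ and $S_t$ over $\Gamma^+$ and $\Gamma^-$. Then*
$$\|\bar m-m_t(\Gamma)\|=O(K\eta^2),\qquad\|\bar S-S_t(\Gamma)\|=O(K^2\eta^2),\qquad S_t(\Gamma)\ge4/5.$$

*Proof.* Let $H=\Gamma+\zeta Z$ with $\zeta\in\mathbb C$ and $|\zeta|\le1/(20K\eta)$. This radius exceeds $2$ for large $d$. We have $\|W(H-I)\|\le1/(10K)$, and so $\|H-I\|\le1/10$ by Prop. 2(b). This gives $\|S_t(H)\|\le2$ and the last claim.

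Split $R=A\oplus B$, with $A=V^a$ and $B=aV^{a^{-1}}$. The blocks $H_{FA}$, $H_{AB}$, $H_{BA}$ and $\pi_{V^{a^{-1}}}Hx$ are all blocks of $W(H-I)$. With $\Sigma=K\pi_A+\pi_B$, write
$$Km_t(H)=(H_{FR}\Sigma)\,(\Sigma^{-1}H_R\Sigma)^{-1}\,(K\Sigma^{-1}aH_{Dx}).$$
Only blocks of $W(H-I)$ have been multiplied by $K$. So the outer factors have norm at most $1/5$, and $\Sigma^{-1}H_R\Sigma$ is within $1/5$ of the identity. Hence $\|m_t(H)\|\le1/K$.

Averaging over $\zeta=\pm1$ removes the odd Taylor coefficients. Cauchy's estimates for the even ones give the first two claims. ∎

*Proof of Thm. 1.* First let $d=2N$. In dimension $N$, a *Gaussian step* is (4) with $\xi_t$ replaced by $\mathcal N(0,I/N)$. We set $z_t=0$ if the current matrix is not positive definite. By (F4) and a change of variance, this replacement costs $O(K^{3/2}/N)$ in total variation per step.

Let $\mathsf P_0,\mathsf P_1$ be the laws of $\Gamma$ under $\rho_0,\rho_1$. Let $\mathsf Q_0$ be the version of $\mathsf P_0$ with Gaussian steps in dimension $d$. Define $\mathsf Q_1$ by updating $\Gamma^\pm$ with Gaussian steps while the state is good, and updating $\Gamma$ as in $\mathsf Q_0$ from the first bad state on. Coupling step by step and using Prop. 5,
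$$\mathrm{TV}(\mathsf P_0,\mathsf Q_0)=o(1),\qquad\mathrm{TV}(\mathsf P_1,\mathsf Q_1)\le1/50+o(1).$$

The block $\Gamma_{V_0}$ has the same law in all four processes. From a good state, the next visible coordinate has law $\mathcal N(\bar m,\bar S/d)$ under $\mathsf Q_1$, and law $\mathcal N(m_t(\Gamma),S_t(\Gamma)/d)$ under $\mathsf Q_0$. By Prop. 6, the relative entropy of these laws is
$$O\big(d\|\bar m-m_t\|^2+\|\bar S-S_t\|_F^2\big)=O\big((dK^2+K^5)\eta^4\big)=O(K^4\log^2K/d).$$
By convexity, averaging over the hidden state preserves this bound. The chain rule gives
$$\mathrm{KL}(\mathsf Q_1\|\mathsf Q_0)=O(K^5\log^2K/d)=O(c^5),$$
and Pinsker's inequality settles the even case.

For $d=2N+1$, rescale the $v_j$ to have covariance $I/(2N)$. Under either hypothesis, the extra dimension changes the law of the initial blocks by $O(\sqrt{K/N})$ in total variation, by the Bartlett decomposition. It changes each step by $O(K^{3/2}/N)$. The total change is $o(1)$. ∎

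## IV. The irreducibility certificate

Fix $\epsilon\in(0,1/100)$ and let $d$ be large. Implied constants may now depend on $\epsilon$, but not on the representation. The symbol $\Lambda$ stands for any factor bounded by $(\log d)^{O(1)}$. *With high probability* means with probability $1-d^{-\Omega(1)}$.

Put $r=\lceil d^\epsilon\rceil$ and $q=2\lceil\log^2d\rceil$. All $L^q$ bounds below also hold for fixed multiples of $q$. By Markov's inequality, an $L^q$ bound holds pointwise up to a factor $e$, except with probability $e^{-q}$.

For the analysis, fix an orthogonal decomposition of $\mathbb C^d$ into irreducible subspaces, with projections $\pi_j$ and dimensions $d_j$. Put $\tau_j(B)=\operatorname{tr}(\pi_jB)/d_j$. Let $\mathcal A$ be the algebra spanned by the matrices $\rho(g)$, and let $\mathcal T(B)=\mathbb E\rho(g)B\rho(g)^\dagger$. For block-diagonal $B$, Schur's lemma gives $\mathcal T(B)=\sum_j\tau_j(B)\pi_j$.

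Matrix elements of Haar samples can have heavy tails. To avoid this, let $X=r^{-1/2}\sum_{i\le r}e^{\mathrm i\theta_i}\rho(g_i)$, with fresh samples and uniform phases. Let $Y$ be a product of $L=\lceil1/\epsilon\rceil$ independent copies of $X$. Its law is invariant under multiplication by phases, and
$$\mathbb EYBY^\dagger=\mathbb EY^\dagger BY=\mathcal T(B).$$

**Proposition 7.** *For fixed matrices $B,B'$ of compatible sizes at most $d$,*
$$\|BYB'\|_{L^q}\le\Lambda\big(\|B\|\,\|\mathcal T(B'B'^\dagger)\|^{1/2}+\|\mathcal T(B^\dagger B)\|^{1/2}\|B'\|\big).$$

The proofs of Props. 7–9 are in App. A.

### A. Building a filter

A *filter* is a pair $(P,\alpha)$ with $\alpha>0$ and $P\in\mathcal A$ Hermitian, such that
$$\|P\|\le1,\qquad|\tau_j(P^m)-\alpha|\le\alpha/3\quad\text{for all $j$ and $m=2,4$}.$$
A filter is large somewhere in every irreducible subspace, since $\|P\pi_j\|^2\ge\tau_j(P^4)/\tau_j(P^2)\ge1/2$. In particular $1/d_j\le3\alpha$. By Prop. 7,
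$$\|PYu\|_{L^q}\le\Lambda\sqrt\alpha\quad\text{for every unit vector $u$ in the range of some $\pi_j$}.\tag{7}$$

Alg. 1 repeatedly restricts a filter to the spectral edge of a random operator. It uses the polynomial
$$f(x)=x\,h\big((\mathsf U_{k-1}(x)/k)^2\big),\qquad h(u)=\Pr[\mathrm{Bin}(n_0,u)>n_0/2],$$
where $\mathsf U_{k-1}(\cos\theta)=\sin k\theta/\sin\theta$. We have $|f|\le1$ on $[-1,1]$ and $\deg f\le2n_0k$. The absolute constants $n_0$ and $c_0$ come from Prop. 8. The integer $k$ is a large constant, chosen in Sec. V.

Operators are stored as procedures that act on vectors. The *norm estimate* of a Hermitian operator $B$ is $(1+1/\log d)\|B^sv\|^{1/s}$, with $s=\lceil\log^3d\rceil$ and a fresh Gaussian vector $v$. With high probability it lies between $\|B\|$ and $(1+o(1))\|B\|$.

> **Algorithm 1: Filter**
>
> Set $(P,\alpha)=(I,1)$. While $\alpha>d^{-3/5}$:
>
> 1. With fresh $Y_i$, set $A=(2r)^{-1/2}P\sum_{i\le r}(Y_i+Y_i^\dagger)P$. Let $E$ be its norm estimate. Return *False* if $E=0$. Otherwise set $P'=f(A/E)$.
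> 2. Set $\alpha'=\|P'v\|^2$ for a fresh Gaussian vector $v$. Return *False* unless $c_0\le k^3\alpha'/\alpha\le1/c_0$.
> 3. For $m=2,4$ and fresh $Y_i$, return *False* if the norm estimate of $P\big(\frac1r\sum_{i\le r}Y_iP'^mY_i^\dagger-\alpha'I\big)P$ exceeds $\alpha'/10$.
> 4. Replace $(P,\alpha)$ by $(P',\alpha')$.
>
> **Output:** $(P,\alpha)$.

Line 3 uses the old filter to verify the new one. We therefore need to understand the spectrum of $A$ only when $\rho$ is irreducible.

Call a Hermitian contraction $P\ne0$ *flat* if $\tau(P^8)\ge0.95\,\tau(P^2)$, and put $\kappa=\tau(P^2)$. Let $\mu$ be the spectral law of $P\mathsf sP$, where $\mathsf s$ is a standard semicircular element free from $P$. Let $E_0=\|P\mathsf sP\|$.

**Proposition 8.** *There are absolute constants $n_0,c_0$ such that the following hold uniformly over flat $P$.*

*(a) $E_0^2=\Theta(\kappa)$.*

*(b) For each $\delta>0$, $\mu\{|x|\ge(1-\delta)E_0\}=\Omega_\delta(\kappa)$.*

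*(c) For all large $k$,*
$$2c_0\le\frac{k^3}\kappa\int f(x/E_0)^2d\mu\le\frac1{2c_0},\qquad\int f(x/E_0)^8d\mu\ge0.96\int f(x/E_0)^2d\mu.$$

**Proposition 9.** *Let $\rho$ be irreducible, and let $(P,\alpha)$ be a filter with $P$ flat and $\alpha>d^{-3/5}$. Fix $\delta>0$ and an even $m\ge2$. With high probability, the operator $A$ of line 1 satisfies*
$$\big|\|A\|-E_0\big|\le\delta E_0,\qquad\Big|\tau(A^m)-\int x^md\mu\Big|\le\delta\kappa E_0^m.$$

**Proposition 10.** *With high probability, Alg. 1 either returns False or outputs a filter. If $\rho$ is irreducible, then with high probability it outputs a filter.*

*Proof.* There are $O(\log d)$ iterations, so it suffices to treat one. Assume that $(P,\alpha)$ is a filter. The norm estimate ensures $\|P'\|\le1$. Put $\beta=\max_j\tau_j(P'^2)$.

By Prop. 7, $\|PYP'\|_{L^{2q}}\le\Lambda\sqrt{\alpha+\beta}$. By (F5), the operator in line 3 is then within $\Lambda r^{-1/2}(\alpha+\beta)$ of
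$$\sum_j\big(\tau_j(P'^m)-\alpha'\big)P^2\pi_j.\tag{8}$$
If all tests pass, then $\alpha=O(\alpha')$. Since $\|P\pi_j\|^2\ge1/2$, we also get
$$|\tau_j(P'^m)-\alpha'|\le\alpha'/5+o(\alpha'+\beta).$$
The case $m=2$ gives $\beta=O(\alpha')$. Hence $(P',\alpha')$ is a filter.

Now let $\rho$ be irreducible, and assume inductively that $P$ is flat, as $I$ is. The polynomials $f^2$ and $f^8$ are fixed, even, and vanish at zero. Apply Prop. 9 to their monomials, with $\delta$ small in terms of $k$. Together with Prop. 8(c), this shows that $P'$ is flat and that $\tau(P'^2)$ is within one percent of $\int f(x/E_0)^2d\mu$.

The relative variance of $\alpha'$ is at most $1/(d\,\tau(P'^2))=O(d^{-2/5})$. So $\alpha'=(1+o(1))\tau(P'^2)$ with high probability, and line 2 passes. By flatness, (8) has norm at most $(0.05+o(1))\alpha'$, so line 3 passes too. ∎

### B. The full certificate

The second stage is a power iteration for the map $B\mapsto\mathcal T(B)-\tau(B)I$, which vanishes exactly when $\rho$ is irreducible. We carry it out on rank-one matrices.

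Put $b=\lceil d^{1/5+\epsilon}\rceil$. With fresh $Y_i$ and fresh Haar samples $g_{is},g'_{it}$, define
$$\mathcal D(B)=\frac1r\sum_{i\le r}Y_i\Big(\frac1{b^2}\sum_{s,t\le b}\rho(g'_{it}g_{is})B\rho(g'_{it}g_{is})^\dagger-\tau(B)I\Big)Y_i^\dagger.$$

> **Algorithm 2: Irreducibility certificate**
>
> 1. Run Alg. 1, and return *False* if it does. Otherwise let $(P,\alpha)$ be its output.
> 2. Draw Gaussian vectors $x,y$.
> 3. Repeat $T=\lceil4/\epsilon\rceil$ times: draw a fresh $\mathcal D$ and a fresh Gaussian vector $v$, and set
> $$(x,y)\leftarrow\alpha^{-1/2}\big(P^2v,\ d\,P\mathcal D(yx^\dagger)Pv\big).$$
> 4. Return *True* if $\|x\|\|y\|\le d^{-2}$, and *False* otherwise.

**Theorem 2.** *With probability $1-o(1)$, uniformly over compact groups and their $d$-dimensional unitary representations, Alg. 2 returns True if and only if $\rho$ is irreducible.*

*Proof.* By Prop. 10, we may condition on $(P,\alpha)$ being a filter with $\alpha\le d^{-3/5}$.

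*Irreducible case.* The products $g'_{it}g_{is}$ are pairwise independent and Haar distributed. Given $v$ and the $Y_i$, the new $y$ is therefore an average of at least $b^2$ centered, uncorrelated vectors. Averaging over $v$ and using (7),
$$\mathbb E\|y_{\rm new}\|^2\le\frac d{\alpha b^2}\,\mathbb E\|PY\rho(g)y\|^2\|PY\rho(g)x\|^2\le\frac{\Lambda d\alpha}{b^2}\|x\|^2\|y\|^2.$$
Here $d\alpha/b^2\le d^{-2\epsilon}$, and $\mathbb E\|x_{\rm new}\|^2\le4/3$. So each round multiplies the expectation of $\|x\|\|y\|$ by at most $\Lambda d^{-\epsilon}$. The final expectation is at most $\Lambda d^{-4}$, and Markov's inequality applies.

*Reducible case.* Averaging round $t$ over $v$ alone sends $yx^\dagger$ to $\mathcal R_t(yx^\dagger)$, where
$$\mathcal R_t(B)=\alpha^{-1}P\mathcal D_t(B)P^3.$$
We show that $\mathcal R=\mathcal R_T\cdots\mathcal R_1$ is not small.

For block-diagonal $B$, put $|B|_*=\max_j\tau_j(|B|)$. Each bracket in the definition of $\mathcal D(B)$ is block diagonal, is independent of $Y_i$, and has $|\cdot|_*\le2|B|_*$. Expand its blocks in singular vectors and apply (7). This shows that $\mathcal R_t(B)$ is an average of $r$ i.i.d. terms, and that in each block the normalized trace norm of a term is at most $\Lambda|B|_*$ in $L^q$.

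Now use the scalar case of (F5). With high probability, $|\mathcal R_t(B)|_*\le\Lambda|B|_*$ and, for all $j$,
$$\tau_j(\mathcal R_t(B))=\frac{\tau_j(P^4)}\alpha\big(\tau_j(B)-\tau(B)\big)+O(\Lambda r^{-1/2}|B|_*).\tag{9}$$

Apply this successively to $B_0=\pi_1$ and $B_t=\mathcal R_t(B_{t-1})$. Let $o_t$ be the difference between the largest and smallest of the numbers $\operatorname{Re}\tau_j(B_t)$. Since $\rho$ is reducible, $o_0=1$. The numbers $\operatorname{Re}(\tau_j(B)-\tau(B))$ have weighted mean zero, and the prefactors in (9) are at least $2/3$. Hence $o_t\ge\frac23o_{t-1}-o(1)$, and $\|\mathcal R(\pi_1)\|=\Omega(1)$.

Fix maps $\mathcal D_t$ for which this holds. As $\|\pi_1\|_F^2\le d$, the squared Hilbert–Schmidt norm of $\mathcal R$ is $\Omega(1/d)$. The entries of the initial matrix $y_0x_0^\dagger$ are uncorrelated and have variance $d^{-2}$. By Jensen's inequality, the final vectors satisfy
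$$\mathbb E\|x\|^2\|y\|^2\ge\mathbb E\|\mathcal R(y_0x_0^\dagger)\|_F^2=\Omega(d^{-3}).$$
The quantity $\|x\|^2\|y\|^2$ is a polynomial of degree at most $4T+4$ in the Gaussian variables. By (F7), it exceeds $d^{-4}$ with probability $1-o(1)$. ∎

## V. Time complexity

Applying $Y$ takes $Lr$ queries. If applying $P$ takes $Q$ queries, then applying $P'$ takes at most $4n_0k(Q+Lr^2)$. After $\ell$ iterations of Alg. 1, the cost is therefore at most $(5n_0k)^\ell Lr^2$.

By line 2, iteration $\ell$ starts only if $(c_0k^3)^{\ell-1}<d^{3/5}$. Choose $k$ large enough for Prop. 8, and such that
$$5n_0k\le(c_0k^3)^{1/3+\epsilon}.$$
Then every $P$ and $P'$ costs $O(d^{1/5+3\epsilon})$ queries. The algorithm applies them $\Lambda r$ times in total.

It remains to apply $\mathcal D(yx^\dagger)$ to a vector $u$. With $u_i=Y_i^\dagger u$, the inner double sum equals
$$\sum_t\rho(g'_{it})\sum_s\big\langle\rho(g_{is})x,\ \rho(g'_{it})^{-1}u_i\big\rangle\,\rho(g_{is})y.$$
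This takes $4b$ queries and $O(b^2)$ vector operations. So Alg. 2 makes $O(d^{1/5+5\epsilon})$ queries and $O(d^{2/5+3\epsilon})$ further vector operations.

*Proof of Result 1.* The lower bound follows from Thm. 1.

For the upper bound, rescale $\epsilon$ and take the majority of $O(\log\frac1p)$ runs of Alg. 2. For $d$ below a threshold depending on $\epsilon$, read $O(\log(d/p))$ sample matrices and compute their commutant. By the spectral gap bound in Ref. [1, Sec. IV A], it equals the commutant of $\rho$ except with probability $p$.

For the runtime, represent vectors in $\mathbb C^n$ and generate Gaussian vectors by applying the given projection. Each of these, each sample and each query costs $O(n^2)$. Each vector operation costs $O(n)$. ∎

## References

[1] F. Montealegre-Mora, D. Rosset, J.-D. Bancal and D. Gross, "Certifying numerical decompositions of compact group representations," arXiv preprint, January 2021.

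[2] J. D. Dixon, "Computing irreducible representations of groups," *Math. Comp.* 24, 1970.

[3] L. Babai and K. Friedl, "Approximate representation theory of finite groups," *FOCS*, 1991.

[4] D. Rosset, F. Montealegre-Mora and J.-D. Bancal, "RepLAB: a computational/numerical approach to representation theory," arXiv:1911.09154.

[5] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," arXiv:1804.01221.

[6] X. Sun, D. P. Woodruff, G. Yang and J. Zhang, "Querying a matrix through matrix-vector products," arXiv:1906.05736.

[7] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[8] T. Austin, "Annealed almost periodic entropy," arXiv:2507.08909.

[9] R. Killip and I. Nenciu, "Matrix models for circular ensembles," *Int. Math. Res. Not.*, 2004.

[10] U. Haagerup, "An example of a non nuclear C\*-algebra, which has the metric approximation property," *Invent. Math.* 50, 1979.

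[11] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.* 234, 2023; arXiv:2108.06312.

[12] G. Hargé, "A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces," *Probab. Theory Relat. Fields* 130, 2004.

[13] P. Diaconis and D. Freedman, "A dozen de Finetti-style results in search of a theory," *Ann. Inst. H. Poincaré Probab. Statist.* 23, 1987.

[14] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp, "Matrix concentration inequalities via the method of exchangeable pairs," *Ann. Probab.* 42, 2014.

[15] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geom. Funct. Anal.* 34, 2024; arXiv:2201.05142.

[16] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.* 8, 2001.

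[17] S. L. Lauritzen, *Graphical Models*, Oxford University Press, 1996.

## Appendix A: Proofs

*Proof of Prop. 7.* Let $\theta$ be the bracket in the statement. It does not change when $B'$ is replaced by $\rho(g)B'$. Let $Y_{(\ell)}$ be a product of $\ell\le L$ copies of $X$. By (F5) and independence, $\|Y_{(\ell)}\|_{L^q}\le\Lambda$.

For $S\in\mathcal A$ we have $\mathcal T(SH)=\mathcal T(HS)$. For $H\ge0$ this implies $\mathcal T(S^\dagger HS)\le\|S\|^2\mathcal T(H)$, because the difference is $\mathcal T(S'HS')$ with $S'=(\|S\|^2-SS^\dagger)^{1/2}\in\mathcal A$.

Apply (F5) to $BY_{(\ell)}XB'$, conditionally on $Y_{(\ell)}$. By the inequality just shown, the two variance terms sum to at most $\|Y_{(\ell)}\|\theta$. Thus
$$\|BY_{(\ell+1)}B'\|_{L^q}\le\Lambda\big(\theta+r^{-1/2}\|BY_{(\ell)}\rho(g)B'\|_{L^q}\big).$$
Induction gives $\|BYB'\|_{L^q}\le\Lambda(\theta+r^{-L/2}\|B\|\|B'\|)$. The last term is at most $\theta$, since $r^L\ge d$ and $\|\mathcal T(B'B'^\dagger)\|\ge\|B'\|^2/d$. ∎

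*Proof of Prop. 8.* The moments of $\mu$ are sums over noncrossing pairings. Let $\mathcal M(\zeta)$ be the generating series, in $1/\zeta$, of the matrix-valued even moments of $P\mathsf sP$. Splitting at the partner of the first point gives
$$\mathcal M=I+wP^2\mathcal M,\qquad w=\tau(P^2\mathcal M)/\zeta.$$
Put $t_m=\tau(P^{2m})/\kappa$. For large $\zeta$ it follows that
$$\zeta=\Phi(w):=\kappa\sum_{m\ge1}t_mw^{m-2},\qquad\int\frac{x^2}{\zeta-x^2}\,d\mu=\zeta w^2.\tag{A1}$$

We have $t_1=1$, $0\le t_m\le1$ and $t_3,t_4\ge0.95$. Hence $\Phi''\ge2\kappa$ on $(0,1)$, and $\Phi'(1/2)\le0<\Phi'(3/4)$. So $\Phi$ has its minimum at some $w_*\in[1/2,3/4]$. On $[1/4,7/8]$, each derivative of $\Phi/\kappa$ is bounded independently of $P$.

The branch $w(\zeta)$ is analytic for real $\zeta>\Phi(w_*)$, and has a square-root singularity at $\Phi(w_*)$. Pringsheim's theorem gives $E_0^2=\Phi(w_*)$, which proves (a).

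Put $u=x^2/E_0^2$. At $\zeta=(1+\eta)E_0^2$, Taylor's formula gives
$$|\Phi'(w)|=(2\Phi''(w_*)E_0^2\eta)^{1/2}(1+O(\sqrt\eta)).$$
Differentiating (A1) then yields
$$\int\frac u{(1+\eta-u)^2}\,d\mu=c_P\kappa\,\eta^{-1/2}(1+O(\sqrt\eta)),\tag{A2}$$
where $c_P$ lies between two positive absolute constants and the error is uniform in $P$.

Let $k\to\infty$, allowing $P$ to vary with $k$. Let $\nu_k$ be the image of the measure $k^3u\,d\mu/(c_P\kappa)$ under $t=k^2(1-u)$. By (A2), for every $s>0$,
$$\int\frac{d\nu_k}{(s+t)^2}\longrightarrow s^{-1/2}=\int_0^\infty\frac{d\nu}{(s+t)^2},\qquad d\nu=\frac2\pi\sqrt t\,dt.$$
The functions $(1+t)^2/(s+t)^2$ span a dense subspace of $C[0,\infty]$, since their derivatives in $s$ at $s=1$ give all powers of $1/(1+t)$. Therefore $(1+t)^{-2}\nu_k$ converges weakly on $[0,\infty]$ to $(1+t)^{-2}\nu$, which has no mass at infinity. In particular $\nu_k([0,1])$ is bounded below for large $k$. This proves (b).

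As a function of $t$, the quantity $(\mathsf U_{k-1}(x/E_0)/k)^2$ is at most $\min\{1,1/t\}$, and it converges locally uniformly to $\varphi(t)=\sin^2(\sqrt t)/t$. Markov's inequality gives $h(z)\le2z$ on $[0,1]$. So, for $m=2,8$,
$$\frac{k^3}{c_P\kappa}\int f(x/E_0)^m\,d\mu\longrightarrow I_m:=\int h(\varphi)^m\,d\nu.$$
As $n_0\to\infty$, dominated convergence shows that $I_2$ and $I_8$ both tend to $\nu\{\varphi>1/2\}\in(0,\infty)$. Fix $n_0$ with $I_8\ge0.97I_2$. Then (c) holds for a small enough $c_0$. ∎

*Proof of Prop. 9.* Write $A=r^{-1/2}\sum Z_i$, with $Z_i=P(Y_i+Y_i^\dagger)P/\sqrt2$. Since $\rho$ is irreducible, $Z_i$ has the covariance of $PHP$, where $H$ is a GUE matrix with entries of variance $1/d$. So $A_{\rm free}$ has law $\mu$. Note that $d\kappa\ge\frac23d^{2/5}$.

Prop. 7 gives $\|Z_i\|_{L^q}\le\Lambda\sqrt\kappa$. Applying (7) to the eigenvectors of $P$ gives $\|\tau(Z_i^2)\|_{L^q}\le\Lambda\kappa^2$. By Hölder's inequality, each $\tau(Z_{i_1}\cdots Z_{i_m})$ has $L^2$ norm at most $\Lambda\kappa^{m/2+1}$.

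Expand $\mathbb E\tau(A^m)$ and $\mathbb E[\tau(A^m)^2]$ over index tuples, in units of $\kappa^{m/2+1}$ and $\kappa^{m+2}$ respectively. There are three kinds of terms.

* Tuples in which some index occurs only once contribute zero.
* Other tuples in which some index occurs at least three times contribute $O(\Lambda/r)$ in total.
* Tuples in which every index occurs twice give the Wick expansion for $PHP$, times $1+O(1/r)$.

In the Wick expansion, each face carries a factor $\tau(P^{2\ell})\le\kappa$. By Euler's formula, a pairing that has positive genus or connects the two traces contributes $O((d\kappa)^{-2})$. The remaining pairings give the moments of $\mu$. Thus
$$\mathbb E\Big|\tau(A^m)-\int x^md\mu\Big|^2=O\big(\kappa^{m+2}(\Lambda/r+(d\kappa)^{-2})\big),$$
and the second claim follows from Chebyshev's inequality.

For the norm, use (F6) with $\|\mathbb EA^2\|\le\kappa$ and $\|\operatorname{Cov}A\|\le1/d$. Its error terms sum to at most $\Lambda\sqrt\kappa\,((d\kappa)^{-1/4}+r^{-1/2})=o(E_0)$. Since $d^{1/q}\to1$, we get $\|A\|_{L^q}\le(1+o(1))E_0$. Markov's inequality gives $\|A\|\le(1+\delta)E_0$ with high probability.

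Conversely, apply the second claim to a fixed even exponent $s$ and to the exponent $2$. Together with Prop. 8(b), it gives, with high probability,
$$\|A\|^{s-2}\ge\frac{\tau(A^s)}{\tau(A^2)}\ge c_\delta(1-\delta/2)^sE_0^{s-2},$$
where $c_\delta>0$ does not depend on $s$. Taking $s$ large in terms of $\delta$ yields $\|A\|\ge(1-\delta)E_0$. ∎
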